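# Global Convergence Rates in Evolution Strategies for Almost Every Hölder or Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evolution strategies (ES) can locate the global minimum of very general functions, but fast rates are known only when the shape of the landscape is restricted. We ask what rate is possible on *almost every* function, in the sense of prevalence, for noise-free minimization over the $N$-dimensional unit cube. A single rank-based ES with niching and restarts reaches error $\varepsilon$ within $(\log 1/\varepsilon)^{1+o(1)}$ evaluations on almost every function of Hölder smoothness $s$, for each $s>0$ other than 1. On almost every Lipschitz function ($s=1$) it needs at most $(\log 1/\varepsilon)^{1+N/2+o(1)}$ evaluations. No algorithm, even a randomized one that sees function values, attains an exponent below $1+N/2$ on almost every Lipschitz function. For $s<1$ the exponent 1 is optimal in the same sense. All bounds are asymptotic in $\varepsilon$, with constants depending on $N$ and on the function.

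**Keywords**

Convergence rate, evolution strategies, global optimization, prevalence, lower bounds

## 1 Introduction

Rudolph (1999) showed that the 1/5-success rule can trap an ES at a local minimum. Greenwood and Zhu (2001) repaired the rule by letting the step size grow to the diameter of the search region when progress stops. Their ES locates the global minimum, to any prescribed error, of every measurable function whose near-optimal sets have positive measure. They noted that this generality leaves the rate of convergence open.

No fast rate can hold for all functions. Even with Hölder smoothness $s$, every algorithm needs of the order of $\varepsilon^{-N/s}$ evaluations in the worst case (Novak, 1988). But this does not say whether difficult functions are the rule or the exception.

In this paper we apply measure theory to the space of objective functions itself. We prove the following bounds for one ES, which is given no information about the function. Throughout, $\ell=\log(1/\varepsilon)$ and $N$ is fixed.

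| Smoothness on $[0,1]^N$ | Evaluations on almost every function | Can any algorithm lower the exponent of $\ell$ on almost every function? |
|---|---|---|
| $0<s<1$ | $O(\ell\log^5\ell)$ | No |
| $s=1$ (Lipschitz) | $O(\ell^{1+N/2}\log^{4N+4}\ell)$ | No |
| $s>1$ | $O(\ell\log^5\ell)$ | Not studied here |

For $s\ne1$, global convergence is therefore typically almost linear, with no assumption on the number or position of local minima. The dimension survives in the exponent only in the Lipschitz class. Determining that exponent is the main work of the paper. We first give the definitions and review earlier results.

## 2 Background

Let $E=[0,1]^N$ and let $f^*$ be the minimum of $f:E\to R$. An *algorithm* chooses trial points one at a time, each as a measurable function of random numbers and of the values seen so far. Let $T(\varepsilon)$ be the number of trials up to the first one with $f\le f^*+\varepsilon$.

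Write $s=n+\alpha$, where $n\ge0$ is an integer and $0<\alpha\le1$. Let $\mathcal H_s$ be the Banach space of functions on $E$ whose derivatives of order $n$ are $\alpha$-Hölder. Thus $\mathcal H_1$ is the space of Lipschitz functions.

The standard meaning of "almost every" in such a space is due to Christensen (1972) and Hunt et al. (1992). A Borel set $S$ is *shy* if there is a random element $W$, with compactly supported law, such that

$$\text{Prob}\{f_0+W\in S\}=0\quad\text{for every } f_0 .$$

Subsets of shy sets are also called shy. A property holds for *almost every* $f$, or is *prevalent*, if it fails only on a shy set. In finite dimensions the shy sets are the Lebesgue null sets. Countable unions of shy sets are shy, and their complements are dense. It suffices that $W$ take values in a separable closed subspace, because we may then condition on a compact set of positive probability.

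Divide $E$ into closed cubes of side $2^{-j}$ and define

$$\nu_f(j,h)=\text{the number of these cubes that meet }\{x\mid f(x)\le f^*+h\}.$$

Each cube is counted on a closed set of continuous functions $f$. Growth conditions on $\nu_f$ therefore define Borel sets.

For ES, Glasmachers (2020) studied convergence to critical points. Linear convergence is known on classes of unimodal functions (Akimoto et al., 2022) and near local minima (Gissler, 2026).

The closest global results concern tree search. Munos (2011) and Bartlett et al. (2019) obtain exponential or nearly exponential rates by *assuming* that counts like $\nu_f$ stay bounded. The latter authors describe this as the usual case in practice. Grill et al. (2018) prove an $O(\ell^2)$ bound for one particular random function, Brownian motion on an interval. Here we must control $\nu_f$ for $f_0+W$ with $f_0$ arbitrary. This resembles smoothed analysis (Spielman and Teng, 2004), which Cortild and Cartis (2026) have applied to classical methods of continuous optimization.

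Below, $C$ denotes constants depending only on $N$ and $s$. Constants in almost sure $O(\cdot)$ bounds may also depend on $f$ and on the random outcome. The Euclidean norm is $|\cdot|$, and $B(z,\rho)$ is a closed ball.

## 3 An ES with Niching and its Convergence

One *run* of our non-elitist ES is shown in Figure 1. The full algorithm works in rounds $r=1,2,\ldots$. Round $r$ consists of the runs with

$$\mu=2^i,\qquad \Gamma=2^{r-i},\qquad \lambda=r^2;\qquad i=0,1,\ldots,r .$$

1. Draw and evaluate $\mu$ independent uniform parents in $E$. Set $\sigma=1$.
2. Each parent $x$ produces $\lambda$ offspring $x+\sigma Z$, with independent standard normal vectors $Z$. Clip each coordinate to $[0,1]$ and evaluate.
3. Partition $E$ into cubes of side $\sigma/4$. In each cube keep only the best offspring.
4. The $\mu$ best of these (all of them, if there are fewer) become the parents.
5. Halve $\sigma$. Repeat from step 2 for a total of $\Gamma$ generations.

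Figure 1: One run of the ES.

The step size follows a schedule rather than a success count. Its return to 1 in each run plays the role of the escape clause of Greenwood and Zhu. Step 3 is a form of clearing (Pétrowski, 1996), and restarts with growing populations were used by Auger and Hansen (2005).

The rate of this ES is governed by two conditions on $f$, with constants $L\ge1$ and $s>0$:

($i$) for some global minimizer $x^*$, we have $f(y)-f^*\le L\|y-x^*\|_\infty^s$ for all $y$ in the smallest face of $E$ containing $x^*$

($ii$) $\nu_f(j,L2^{-js})\le w(j)$ for all $j\ge2$, where $w$ is nondecreasing

Two remarks clarify their roles.

1. Every $f\in\mathcal H_s$ satisfies ($i$) with exponent $\min(s,2)$. For $s\le1$ this is immediate. For $s>1$ it holds because the derivatives along the face vanish at $x^*$. If $x^*$ is interior, the face is $E$ itself.
2. Condition ($ii$) carries all the difficulty. The next theorem adapts the argument of Bartlett et al. (2019) to random mutations. The new work lies in bounding $w$.

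**Theorem 1** *If $f$ is measurable and $\{f\le f^*+\varepsilon\}$ has positive measure, then the ES has $T(\varepsilon)<\infty$ with probability one. If $f$ is measurable and satisfies (i) and (ii), then with probability one $T(\varepsilon)=O(M\log^3M)$ as $\varepsilon\to0$, where $M=\ell\,w(C\ell)$.*

*Proof.* The first claim holds because infinitely many independent uniform points are evaluated.

For the second, measure distances in the maximum norm and consider a run with $\mu\ge w(\Gamma+1)$. Suppose some parent is within $\sigma$ of $x^*$, as is true initially. Call an offspring *good* if it lies in the face of condition ($i$) and within $\sigma/4$ of $x^*$.

For each coordinate, it suffices that the corresponding normal variable fall in a certain interval of length $1/2$ inside $[-5/4,5/4]$ or, if $x^*$ has that coordinate equal to 0 or 1, beyond $\mp1$. Both events have probability above $1/11$. So each offspring of that parent is good with probability at least $11^{-N}$.

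If a good offspring exists, the best offspring in its cube is within $\sigma/2$ of $x^*$ and has value at most $f^*+L(\sigma/4)^s$. By ($ii$), at most $\mu$ cubes contain such a value, so this individual survives. By induction the run reaches error $L2^{-\Gamma s}$, except with probability at most $2^r\exp(-11^{-N}r^2)$. These probabilities are summable over all runs. Hence only finitely many runs with $\mu\ge w(\Gamma+1)$ fail.

Given $\varepsilon$, take the least powers of two with $L2^{-\Gamma s}\le\varepsilon$ and $\mu\ge w(\Gamma+1)$. This run occurs in the round with $2^r=\mu\Gamma=O(M)$. The first $r$ rounds use $O(r^32^r)$ evaluations. □

### 3.1 Hölder Functions

We show that a small random perturbation leaves few near-optimal cubes at every scale. Isolating an optimum by random weights goes back to Mulmuley et al. (1987); see also Beier and Vöcking (2006). Exponential weights were used to limit near-ties by Miller et al. (2013). Our weights must be bounded to preserve smoothness, so they remove only a fraction of the competitors at each scale.

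**Lemma 1** *Let $c_i$ be finitely many real numbers. Let $Y_i=c_i+\xi_i$, where the $\xi_i$ are independent copies of $\min(X,K)$, with $X$ exponential of mean one and $K>0$. Let $n$ count the indices with $c_i\ge\max_l c_l-K-1$. For $u>0$, with probability at least $1-2e^{-u}$,*

$$\#\{i\mid Y_i\ge\max_lY_l-1\}\le14u+13e^{-K}n .$$

*Proof.* Only those $n$ indices can be counted, so discard the others. We may assume $n>u$. Put $\Lambda(y)=\sum_i\text{Prob}\{Y_i>y\}$ and $y_0=\inf\{y\mid\Lambda(y)\le u\}$. Then $\Lambda(y_0)\le u<\Lambda(y_0-1)$.

With probability at least $1-e^{-u}$, some $Y_i$ exceeds $y_0-1$. The count is then at most $S=\#\{i\mid Y_i>y_0-2\}$. Considering $z<K$ and $z\ge K$ separately gives

$$\text{Prob}\{\xi_i>z-2\}\le e^2\,\text{Prob}\{\xi_i>z\}+e^{2-K}.$$

Hence $\mathbb ES\le e^2(u+e^{-K}n)$. Since $\mathbb Ee^S\le\exp((e-1)\mathbb ES)$, we have $S\le(e-1)\mathbb ES+u$ with probability at least $1-e^{-u}$. Finally, $(e-1)e^2<13$. □

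Fix $0<s<2$ and a nonincreasing sequence $a_j\in(0,1]$, and put $h_j=a_j2^{-js}$. Choose $K$ so large that

$$13\cdot9^Ne^{-K}2^{dN}\le\tfrac12,\qquad\text{where } d=\lceil s^{-1}\log_2(2K+2)\rceil . \tag{1}$$

Let $\varphi:R^N\to[0,1]$ be smooth, equal to 1 on $[0,1]^N$, and supported in $(-\frac12,\frac32)^N$. For $j\ge2$ define the $j$-th *level* of the perturbation by

$$g_j(x)=-h_j\sum_{z\in Z^N}\xi_{j,z}\,\varphi\big(2^j(x-\theta_j)-z\big). \tag{2}$$

The weights $\xi_{j,z}$ have the law in Lemma 1. They repeat with period $2^{j+2}$ in each coordinate of $z$ and are otherwise independent. The shifts $\theta_j$ are uniform on $[0,4)^N$ and independent of everything else. Thus the levels are independent, each has a translation invariant law, and

$$|g_j|\le Ch_j,\qquad|\nabla g_j|\le Ch_j2^j,\qquad|\nabla^2g_j|\le Ch_j4^j. \tag{3}$$

**Lemma 2** *For every continuous $f_0$ and every $j_0\ge2$, the function $f=f_0+\sum_{j\ge j_0}g_j$ satisfies, with probability one,*

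$$\nu_f(j,h_j)=O(\log j). \tag{4}$$

*Proof.* Fix a large $j$. Call the cubes $\theta_j+2^{-j}(z+[0,1]^N)$ that meet $E$ *cells*. Their weights are independent. Split the cells into $2^N$ classes by the parities of the coordinates of $z$, and condition on everything except the weights of one class.

On a cell $Q$ of that class, its own bump equals 1 and the other bumps of the class vanish. Therefore

$$Y_Q=-h_j^{-1}\min_{Q\cap E}f=c_Q+\xi_Q$$

with $c_Q$ fixed. A cell meeting $\{f\le f^*+h_j\}$ has $Y_Q\ge\max Y-1$. If the class has such a cell, then every cell with $c_Q\ge\max c-K-1$ satisfies

$$Y_Q\ge\max Y-2K-1\ge-f^*/h_j-2K-2,$$

and so meets $\{f\le f^*+(2K+2)h_j\}$.

Apply Lemma 1 to each class with $u=2\log j$. Counts in the shifted and unshifted grids differ by a factor of at most $3^N$. By the Borel–Cantelli lemma, for all large $j$,

$$\nu_f(j,h_j)\le C\log j+13\cdot9^Ne^{-K}\,\nu_f\big(j,(2K+2)h_j\big).$$

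Now $(2K+2)h_j\le h_{j-d}$, and a cube of side $2^{d-j}$ consists of $2^{dN}$ cubes of side $2^{-j}$. By Eq. (1),

$$\nu_f(j,h_j)\le C\log j+\tfrac12\,\nu_f(j-d,h_{j-d}).$$

Iterating gives Eq. (4). □

Eq. (4) yields condition ($ii$) for every $L\ge1$. Indeed, let $p$ be the least integer with $2^{ps}a_j\ge L$. If $j-p\ge2$, then $L2^{-js}\le h_{j-p}$, so $\nu_f(j,L2^{-js})\le2^{pN}\nu_f(j-p,h_{j-p})$. Otherwise there are at most $2^{(p+1)N}$ cubes in all. We may therefore take

$$w(j)=O\big(a_j^{-N/s}\log j\big). \tag{5}$$

**Theorem 2** *Let $s>0$ and $s\ne1$. For almost every $f\in\mathcal H_s$, the ES has $T(\varepsilon)=O(\ell\log^5\ell)$ with probability one.*

*Proof.* First let $s<2$, and take $a_j=(\log(j+1))^{-s/N}$. For $s<1$, Eq. (3) gives

$$\sum_{j\ge n}|g_j(x)-g_j(y)|\le Ca_n\sum_{j\ge 2}2^{-js}\min(1,2^j|x-y|)\le Ca_n|x-y|^s. \tag{6}$$

For $1<s<2$ the same estimate holds for the gradients, with exponent $s-1$. Since $a_n\to0$, the series $W=\sum g_j$ converges in $\mathcal H_s$, uniformly in the weights and shifts. These range over a compact product space, so $W$ has compactly supported law. By Lemma 2, almost every $f$ satisfies Eq. (4). Then $w(j)=O(\log^2j)$ by Eq. (5), and Theorem 1 applies.

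For $s\ge2$ the classical linear perturbation suffices. Given $f_0$, the function $\psi(v)=\max_{x\in E}(v\cdot x-f_0(x))$ is convex and Lipschitz. By Alexandrov's theorem, a convex function has a second order expansion almost everywhere (Evans and Gariepy, 1992). So for almost every $v$ there is $A>0$ with

$$\psi(v+u)\le\psi(v)+x^*\cdot u+A|u|^2\quad\text{for all }u,$$

where $x^*=\nabla\psi(v)$ minimizes $f(x)=f_0(x)-v\cdot x$. It follows that $f(x)-f^*\ge u\cdot(x-x^*)-A|u|^2$ for all $u$, and hence

$$f(x)-f^*\ge|x-x^*|^2/(4A). \tag{7}$$

The functions with this property form a countable union of closed sets. Taking $v$ uniform in a ball shows that the property is prevalent. Conditions ($i$) and ($ii$) then hold with exponent 2 and bounded $w$. □

The proof of Eq. (7) works in every $\mathcal H_s$. For almost every function, then, our bounds on $T(\varepsilon)$ also hold for the time needed to come within distance $\varepsilon$ of the unique minimizer.

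### 3.2 Lipschitz Functions

Estimate (6) fails at $s=1$, because the slopes of the levels add up. Requiring $\sum a_j<\infty$ would give the exponent $1+N$. We do better by showing that, *at the global minimizer*, the slopes cancel like the steps of a random walk. Bumps that would make the slope too large elsewhere can be deleted.

**Theorem 3** *For almost every Lipschitz function $f$ on $E$, the ES has $T(\varepsilon)=O(\ell^{1+N/2}\log^{4N+4}\ell)$ with probability one.*

*Proof.* For $k\ge1$, let *block* $k$ consist of the levels $2^k\le j<2^{k+1}$. In Eq. (2) take $s=1$ and, on block $k$,

$$a_j=b_k=k^{-4}2^{-k/2}.$$

By Eq. (5) and Theorem 1, it is enough to show that Eq. (4) is prevalent in $\mathcal H_1$.

Let $U_k$ be the sum of the levels in block $k$. Define a pruned sum $\tilde U_k$ by going through these levels in increasing order. Keep a bump only if, throughout its support, the sum of the bumps kept at earlier levels of the block has gradient of norm at most $k^{-2}$. Bumps are nonpositive, and one level changes the gradient by at most $Cb_k$. Hence

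$$\tilde U_k\ge U_k,\qquad|\nabla\tilde U_k|\le k^{-2}+Cb_k .$$

So $W=\sum_k\tilde U_k$ converges in the space of continuously differentiable functions, a separable closed subspace of $\mathcal H_1$.

Fix $f_0\in\mathcal H_1$ and a large $n$. Condition on the blocks below $n$ and put

$$f=f_0+\sum_{k<n}\tilde U_k+\sum_{k\ge n}U_k .$$

By Lemma 2, $f$ satisfies Eq. (4). Let $x^*$ be its lexicographically first minimizer. We will prove that

$$\text{Prob}\{\tilde U_k(x^*)\ne U_k(x^*)\}\le Ck^{-2},\qquad k\ge n. \tag{8}$$

If none of these events occurs, then $f_0+W\ge f$ with equality at $x^*$. The near-optimal sets of $f_0+W$ then lie inside those of $f$, so $f_0+W$ satisfies Eq. (4). Thus Eq. (4) fails for $f_0+W$ with probability at most $C/n$. Letting $n\to\infty$ proves the theorem.

It remains to prove Eq. (8). Write $b=b_k$, fix a coordinate vector $e$, and let $D_j=e\cdot\nabla g_j(x^*)$ for $j$ in block $k$. Let $V_j(t)$ be the minimum of $f$ after $g_j$ is replaced by $g_j(\cdot+te)$. Evaluating at $x^*$ and using Eq. (3) gives

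$$V_j(t)-f^*\le tD_j+Cb2^jt^2. \tag{9}$$

Given the other levels, the left side has mean zero, by translation invariance. Letting $t\to0$ from both sides gives

$$\mathbb E[D_j\mid\text{all levels other than }j]=0. \tag{10}$$

Now let $i<j$ be in the block. Put $t=2^{-(i+j)/2}$ and $X=(V_i(t)-f^*)/t$. The variable $X-D_i$ has mean zero and, by Eq. (9), is at most $Cb2^it$. Hence $\mathbb E|X-D_i|\le Cb2^it$.

Let $X'$ be the same difference quotient computed for $f-g_j$. It does not depend on level $j$, so $\mathbb E[X'D_j]=0$ by Eq. (10). Also $|X-X'|\le Cb2^{-j}/t$ and $|D_j|\le Cb$. Therefore

$$|\mathbb E[D_iD_j]|=|\mathbb E[(D_i-X')D_j]|\le Cb^22^{-(j-i)/2}.$$

Consequently $\mathbb E(\sum_{j\in I}D_j)^2\le Cb^2|I|$ for every interval $I$ in the block.

Next we use the Rademacher–Menshov argument. An initial segment of the block is a disjoint union of dyadic intervals, at most one of each of $k+1$ lengths. By the Cauchy–Schwarz inequality, applied in each coordinate,

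$$\mathbb E\max_{2^k\le j<2^{k+1}}\Big|\sum_{i=2^k}^{j}\nabla g_i(x^*)\Big|^2\le C(k+1)^22^kb^2\le Ck^{-6}.$$

So, except with probability $Ck^{-2}$, all these partial sums have norm at most $k^{-2}/2$.

On that event, let $Q_j=\{x\in R^N\mid\|x-x^*\|_\infty\le2^{1-j}\}$. We claim that the pruned and unpruned sums through level $j$ agree on $Q_j$. Both are zero before the block starts. If the claim holds for $j-1$, their common gradient on $Q_{j-1}$ has norm at most

$$\tfrac12k^{-2}+\sum_{i<j}Cb2^{i-j}\le k^{-2},$$

because $k\ge n$ is large. Every level $j$ bump whose support meets $Q_j$ is supported in $Q_{j-1}$, and so is kept. This proves the claim, and with it Eq. (8). □

Two observations are in order. First, Theorems 2 and 3 separate our ES from methods that sample at a fixed scale. For $s\le2$ and almost every $f\in\mathcal H_s$, condition ($ii$) shows that $\{f\le f^*+\varepsilon\}$ has volume at most $\varepsilon^{N/s-o(1)}$. Any method whose trials have uniformly bounded conditional densities thus needs at least $\varepsilon^{-N/s+o(1)}$ trials on average. Second, the larger exponent at $s=1$ does not conflict with the inclusion $\mathcal H_1\subset\mathcal H_{1/2}$. Each class has its own notion of almost every function.

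## 4 Comparison with Arbitrary Algorithms

In this section we show that the exponent in Theorem 3 belongs to the problem and not to our ES. The proof rests on a tradeoff. To single out one of many competing wells, a perturbation must change its slope. A Lipschitz perturbation can afford only a bounded sum of squared slope changes over all scales. Square summability of this kind is familiar from quantitative differentiation (Dorronsoro, 1985), where it holds at almost every point. We need it at the minimizer.

**Theorem 4** *Fix any algorithm. Consider the set of Lipschitz functions on $E$ for which, with positive probability,*

$$T(\varepsilon)\ge\ell^{1+N/2}/\log^{7N}\ell\quad\text{for all small }\varepsilon .$$

*This set is not shy in $\mathcal H_1$.*

*Proof.* We construct a random Lipschitz function $f_0$ with the following property. For every fixed 1-Lipschitz $W$ and every algorithm, with probability at least $1/2$ the function $f=f_0+W$ has

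$$T(\varepsilon)\ge c\,\ell^{1+N/2}/(\log\ell)^{1+11N/2}\quad\text{for all small }\varepsilon, \tag{11}$$

where $c>0$. This suffices. A random $W$ with compactly supported law has bounded Lipschitz constant, so the property applies after $f_0$ is multiplied by a constant. By Fubini's theorem, some fixed $f_0$ then puts $f_0+W$ in the stated set with positive probability.

*Step 1: the function.* Let $i_0$ be large, depending only on $N$, and let $\rho_{i_0}=1/10$. For $i\ge i_0$ put

$$\tau_i=\rho_i/i^2,\qquad\delta_i=\tau_i/i^2,\qquad H_i=\delta_i/\log^2i,\qquad\rho_{i+1}=H_i/i^2 .$$

Then $\log(1/\rho_i)\le Ci\log i$. When $i$ is fixed we drop it and write $\rho'=\rho_{i+1}$.

We build a tree. A node of depth $i$ has a center $z$ and a *chamber* $B(z,3\rho)$. The root has depth $i_0$ and is at the center of $E$. Each node independently draws

- a point $y$, uniform in $B(z,\rho)$;
- a shift $\theta$, uniform in $[0,\delta)^N$;
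- independent Gumbel variables $\gamma_k$, $k\in Z^N$, meaning that $e^{-\gamma_k}$ is exponential of mean one.

Its children have centers $x_k=\theta+\delta k$. The root is *active*, and a child of an active node is active if $|x_k-y|\le5\tau$.

Let $\psi(t)=t^2/(2\tau)$ for $t\le6\tau$ and $\psi(t)=6t-18\tau$ beyond. Let $\bar\gamma_k$ be $\gamma_k$ clipped to $[-\log^2i,\log^2i]$, so that $|H\bar\gamma_k|\le\delta$. An active node contributes a bowl $\beta$ with one well for each active child:

$$\begin{aligned}\beta(x)&=\min\{0,\ \psi(|x-y|)-6\rho\},\qquad v_k=\beta(x_k)-6N\delta-H\bar\gamma_k,\\ F(x)&=\min\Big\{\beta(x),\ \min_{k\text{ active}}\big[v_k+100N(|x-x_k|-3\rho')_+\big]\Big\}.\end{aligned}$$

The bowl is 6-Lipschitz and $3\rho'\le\delta/4$. So the $k$-th well term exceeds $\beta$ wherever $|x-x_k|\ge\delta/2$, and the wells are disjoint. The function $F$ is $100N$-Lipschitz, takes values in $[-7\rho,0]$, and vanishes outside the node's chamber. It equals the constant $v_k$ on the chamber of each active child $k$. Define

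$$f_0(x)=2\big(|x-z_{\rm root}|-3\rho_{i_0}\big)_++\sum_{\text{active nodes}}F(x).$$

Each $F$ is supported where the terms of smaller depth are constant, and active chambers of equal depth are disjoint. Hence $f_0$ is $100N$-Lipschitz.

*Step 2: the path to the minimum.* Extend $W$ to a 1-Lipschitz function on $R^N$. Let $W_i(x)$ be its average over $B(x,\rho_i)$. Then $W_i$ is continuously differentiable and 1-Lipschitz, and $|W_i-W|\le\rho_i$.

Define a path from the root, with centers $z_i$ and chambers $\Omega_i$. At depth $i$ put

$$G(x)=W_{i+1}(x)+|x-y|^2/(2\tau),\qquad p_k=\frac{e^{-G(x_k)/H}}{\sum_le^{-G(x_l)/H}},$$

and move to the child, active or not, that minimizes $G(x_k)-H\gamma_k$. Equivalently, it minimizes the *clock* $e^{-\gamma_k}/p_k$. The clocks are independent exponentials with rates $p_k$, so child $k$ is chosen with probability $p_k$. We will use the bounds

$$G(x)\ge W_{i+1}(y)-2\tau+|x-y|,\qquad\min_kG(x_k)\le W_{i+1}(y)+\tau. \tag{12}$$

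Call step $i$ *regular* if the following hold.

(a) The chosen child is within $5\tau$ of $y$.

(b) No $\gamma_k$ with $|x_k-y|\le5\tau$ is changed by clipping.

(c) The chosen child's value of $G(x_k)-H\gamma_k$ is at least $20\rho'$ below all the others.

By Eq. (12), a child at distance $t>5\tau=5i^2\delta$ from $y$ has $p_k\le e^{-2t/(5\delta)}$. Summing, (a) fails with probability at most $Ci^{-2}$. Next, (b) fails with probability at most $Ci^{2N}e^{-\log^2i}$. Finally, child $k$ wins by a margin $\eta H$ with probability $p_k/(p_k+e^\eta(1-p_k))\ge e^{-\eta}p_k$. So (c) fails with probability at most $20i^{-2}$. For large $i_0$, all steps are regular with probability at least $1/2$.

On that event all path nodes are active, their chambers are nested, and we claim that

$$f(x)\le f^*+\rho_m\quad\text{implies}\quad x\in\Omega_m. \tag{13}$$

Let $\kappa_i$ be the constant value on $\Omega_i$ of the terms of $f_0$ of smaller depth, and put $V_i=\kappa_i+W(z_i)$. Evaluating $f$ at $y$ gives $f^*\le V_i-5\rho_i$. Outside the root chamber, $f\ge V_{i_0}-3\rho_{i_0}$. So Eq. (13) follows once we show that $f\ge V_{i+1}-3\rho'$ on $\Omega_i\setminus\Omega_{i+1}$.

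Put $u_k=\kappa_i+v_k+W(x_k)$. The chosen child has $u_k=V_{i+1}$. By (b) and (c), every other active child has $u_k\ge V_{i+1}+18\rho'$. In the chamber of such a child the deeper terms total at least $-8\rho'$, so there $f\ge u_k-11\rho'\ge V_{i+1}$.

Outside the chambers of the active children, $f=\kappa_i+F+W$. Where $F$ equals the $k$-th well term, $f\ge u_k-3\rho'$, as required. It remains to treat the bowl. For $x\in\Omega_i$ with $|x-y|\ge2\tau$ we have $\beta(x)-\beta(y)\ge|x-y|$. So the 7-Lipschitz function $\beta+W$ attains its minimum over $\Omega_i$ within $2\tau$ of $y$. Some active $x_k$ lies within $\sqrt N\delta/2$ of that point. Since $6N\ge\frac72\sqrt N+1$,

$$\kappa_i+\min_{\Omega_i}(\beta+W)\ge u_k\ge V_{i+1}.$$

This proves Eq. (13).

*Step 3: the slope changes are square summable.* Here we do not condition on regularity. Let $q_i=\nabla W_i(z_i)$, so that $|q_i|\le1$. Condition on the path up to $z_i$ and on $y$. The next center $X=z_{i+1}$ has density

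$$\pi(x)=\delta^{-N}e^{-G(x)/H}/\Sigma(x),\qquad\Sigma(x)=\sum_ke^{-G(x+\delta k)/H}.$$

This density is continuously differentiable, and both $\pi$ and $\nabla\pi$ decay rapidly. Define

$$R_i=-H\nabla\log\pi(X),\qquad A=-H\nabla\log\Sigma(X),\qquad P=(y-X)/\tau .$$

Then $R_i=\nabla G(X)-A$ and $q_{i+1}=R_i+A+P$.

We have $A=\mathbb E[\nabla G(X)\mid\theta]$, so $\mathbb ER_i=0$ and $\mathbb E[R_i\cdot A]=0$. Also $\mathbb EA=0$, because $A$ is the gradient of a periodic function at a point uniform over a period. Integration by parts gives $\mathbb E[R_i\cdot P]=-NH/\tau$. Hence

$$\mathbb E|R_i|^2=\mathbb E[R_i\cdot(q_{i+1}-q_i)]+NH/\tau,$$

which implies

$$\mathbb E|R_i|^2\le\mathbb E|q_{i+1}-q_i|^2+2Ni^{-2}. \tag{14}$$

Moreover $\mathbb Eq_{i+1}=\mathbb EP=\nabla\Phi(y)$, where $\Phi(y)$ is the average over $\theta$ of $-H\log\Sigma(\theta)$. Eq. (12) and $H\le\delta$ give $|\Phi-W|\le3\tau$.

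Now average over $y\in B(z_i,\rho)$. The average of $\nabla W$ is $q_i$. By the divergence theorem, the average of $\nabla(\Phi-W)$ has norm at most $3N\tau/\rho$. So, given the path up to $z_i$, the mean of $q_{i+1}$ is within $3Ni^{-2}$ of $q_i$. Taking full expectations,

$$\mathbb E|q_{i+1}-q_i|^2\le\mathbb E|q_{i+1}|^2-\mathbb E|q_i|^2+6Ni^{-2}.$$

Summing and using Eq. (14), we obtain for large $i_0$

$$\sum_i\mathbb E|R_i|^2\le2. \tag{15}$$

*Step 4: most steps are expensive.* Let $m$ be a large power of two and put $n=\lfloor(\sqrt m/\log^5m)^N\rfloor$. For $m\le i<2m$, let $\Pi_i$ be the sum of the $n$ largest $p_k$ at step $i$.

With the conditioning of Step 3, the corresponding $n$ centers sweep out a set $S$ of volume $n\delta^N$ as $\theta$ varies. The mean of $\Pi_i$ is $\int_S\pi$. The Gagliardo–Nirenberg–Sobolev inequality (Evans and Gariepy, 1992) states that $\|\pi\|_{N/(N-1)}\le\|\nabla\pi\|_1$, with the supremum norm on the left if $N=1$. Hölder's inequality then gives $\int_S\pi\le n^{1/N}\delta\|\nabla\pi\|_1$. Since $H\|\nabla\pi\|_1$ is the conditional mean of $|R_i|$,

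$$\mathbb E\Pi_i\le n^{1/N}(\log^2i)\,\mathbb E|R_i|. \tag{16}$$

Call step $i$ *quick* if the chosen child is active and one of the first $n$ trials falling in $\Omega_i$ lies in $\Omega_{i+1}$. Fix an active node of depth $i$ and condition on all randomness except its variables $\gamma_k$. This determines whether the node is on the path.

The value of $f$ depends on $\gamma_k$ only inside the $k$-th well. So the first $n$ trials in the chamber uncover at most $n$ clocks, one at a time. A newly uncovered clock is below $\log m$ with conditional probability at most $p_k\log m$. The smallest clock of all exceeds $\log m$ with probability $1/m$. A quick step must uncover that smallest clock, so

$$\text{Prob}\{\text{step }i\text{ is quick}\}\le1/m+(\log m)\,\mathbb E\Pi_i .$$

By Eqs. (15) and (16) and the Cauchy–Schwarz inequality, the expected number of quick steps in $[m,2m)$ is at most

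$$1+n^{1/N}\log^3(2m)\sqrt{2m}\le Cm/\log^2m .$$

By Markov's inequality and the Borel–Cantelli lemma, with probability one fewer than $m/2$ of these steps are quick, for all large powers of two $m$.

Suppose also that all steps are regular. By Eq. (13), reaching error $\rho_{2m}$ requires a trial in $\Omega_{2m}$. Each step that is not quick forces $n$ earlier trials in $\Omega_i\setminus\Omega_{i+1}$, and these sets are disjoint. Hence $T(\rho_{2m})\ge mn/2$. Given $\varepsilon$, the largest $m$ with $\rho_{2m}\ge\varepsilon$ is at least $\ell/(C\log\ell)$. This gives Eq. (11). □

For rougher functions a much simpler construction shows that linear convergence cannot be beaten.

**Theorem 5** *Let $0<s<1$ and fix any algorithm. The set of $f\in\mathcal H_s$ for which $\liminf_{\varepsilon\to0}T(\varepsilon)/\ell>0$ with positive probability is not shy.*

*Proof.* As before, it suffices to give a random $f_0$ that works for every fixed $W$ with $|W(x)-W(y)|\le|x-y|^s$.

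Let $Q_0=E$. Given $Q_i$, fix two cubes of side $8^{-i-1}$ whose concentric doubles are disjoint and lie inside $Q_i$. Choose one of them as $Q_{i+1}$ by a fair coin. Let $\varphi_i$ be $\varphi$ rescaled to $Q_i$, and put

$$f_0=-8(2\sqrt N+1)\sum_{i\ge1}8^{-is}\varphi_i .$$

The estimate in Eq. (6) shows that $f_0\in\mathcal H_s$.

Suppose $l$ is the largest index for which a trial $x$ lies in the double of $Q_l$. Comparison with the common point of the cubes gives $f(x)-f^*\ge8^{-ls}$. The first $l+1$ coins determine $f(x)$, and we reveal them to the algorithm.

If $n$ coins have been revealed, the next trial has $l\ge n+d$ with probability at most $2^{-d}$. The number of new coins per trial is therefore conditionally dominated by a geometric variable of mean 2. With probability one, at most $3t$ coins are revealed after $t$ trials, for all large $t$. The error is then at least $8^{-3ts}$. □

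These theorems do not say that almost every function is hard. They say that no algorithm can confine its slow cases to a shy set.

## 5 Conclusion

We have given a rank-based ES that keeps the global convergence guarantee of Greenwood and Zhu on the unit cube and has a fast rate on almost every function of each Hölder class. For $s\ne1$ it needs at most $\ell^{1+o(1)}$ evaluations. For Lipschitz functions it needs at most $\ell^{1+N/2+o(1)}$. For every $s\le1$, no algorithm has a smaller exponent on almost every function.

The results are asymptotic. The constants in our bounds are at least exponential in $N$, and we have made no numerical tests. It remains open whether a single-parent ES driven by a success rule can attain the same exponents, and what the exact powers of $\log\ell$ are.
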